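# Under digit expansions, reformulation-invariant graph networks of any fixed order see only the LP relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction about a mixed-integer linear program (MILP) should not depend on how the program is written. We determine what this requirement leaves to graph networks at every level of the Weisfeiler–Leman hierarchy. We consider rational MILPs with a nonempty bounded LP relaxation, and four solver-free moves: substitutions, re-descriptions, adding a variable fixed at zero, and splitting a digit off an integer variable.

Any two MILPs with isomorphic relaxations have reformulations with $O(\kappa)$ variables and constraints that the test of order $\kappa$ cannot distinguish, with a constant depending on the pair. An invariant predictor of sublinear order therefore ignores the integer lattice on every instance, even one with a single variable.

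We then classify the invariants exactly. For each $\kappa\ge3$, they are the order-$\kappa$ functions of an explicit graph on the facets of the relaxation. For message passing on pure integer programs, the instance-level invariants are the functions of the LP minimum, the LP maximum and one further bit. In contrast, without digit expansions, an invariant of order 3 determines the integer optimum for generic objectives.

## 1 Introduction

Graph networks are used to predict optimal solutions, active constraints and integrality gaps of MILPs. One problem has many formulations, so a general-purpose predictor should give consistent answers on all of them. Bouaneni et al. (2026) make this consistency a source of self-supervision. They show that every valid affine augmentation on a fixed set of variables combines a *substitution*, which changes the variables, with a *re-description*, which rewrites the constraints. They leave aside moves that change the number of variables, and name the base expansion of an integer variable as an example.

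This raises a basic question: how much can a graph network know about a MILP if its answers do not depend on the formulation?

We answer it for substitutions and re-descriptions together with fixed variables and digit expansions. Consider

$$\min\{x : \tfrac12\le x\le 1,\ x\in\mathbb Z\}\qquad\text{and}\qquad \min\{\tfrac y2 : 1\le y\le 2,\ y\in\mathbb Z\}.\tag{1}$$

Their optimal values are $1$ and $\tfrac12$, and a one-layer network can tell them apart. Their relaxations are related by $y=2x$. We show that this forces every invariant network of fixed order to give them the same output, whatever its depth, width or weights. The reason is that digit expansions can conceal a switch that turns a congruence on or off without the network noticing.

For rational instances with nonempty bounded relaxations, and for these four moves, we prove the following.

- Instances with isomorphic relaxations have reformulations that agree up to an order linear in their size (Theorem 4.1). Consequently, no invariant lower bound of sublinear order improves on the LP bound on any instance (Corollary 4.2).
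- The invariants of each order $\kappa\ge2$ admit an exact description (Theorems 4.3 and 4.4). For $\kappa\ge 3$, it also gives a way to build them.
- Neither the digit expansions nor the restriction on the order can simply be dropped (Proposition 4.5).

## 2 Related work

**Expressivity of networks for MILPs.** On the encoding of Gasse et al. (2019), message passing can represent LP values (Chen et al., 2023a), but confuses some feasible MILPs with infeasible ones (Chen et al., 2023b). Global attention has the same limitation (Jahin et al., 2026). Hard pairs exist at every order for systems of equations (Atserias et al., 2009) and for satisfiability (Peltonen and Wattenhofer, 2026). These results exhibit particular hard instances, and Chen et al. (2023b) recover universality by excluding them. Under our invariance requirement they cannot be excluded, since every instance has a hard formulation.

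**Lower bounds for Weisfeiler–Leman.** Our switch adapts the construction of Cai et al. (1992). Rigid versions go back to Gurevich and Shelah (1996), and random equations are used by Atserias and Dawar (2019) and Dawar and Khan (2019). The closure argument is standard in proof complexity (Alekhnovich and Razborov, 2001). What we add is that both states of the switch arise by elementary reformulation, from programs with different lattices.

**Symmetry in linear programming.** We use the averaging argument of Grohe et al. (2014). More generally, linear programming is definable in fixed-point logic with counting (Anderson et al., 2015). Encoding a polyhedron by the entries of a projection matrix is a known way to compute its symmetries (Bremner et al., 2014). We show that a graph of this kind carries exactly the information available to invariant networks of order at least 3.

## 3 Preliminaries

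### 3.1 Background and notation

An *instance* $M$ over $\mathbb V=\mathbb R^{n-k}\times\mathbb Z^k$ consists of a rational system $Ax\le b$ and rational affine functions $\ell_1,\dots,\ell_J$, called *marks*. We allow $n=0$. Throughout, the relaxation $P=P(M)=\{x:Ax\le b\}$ is **nonempty and bounded**.

The first mark is the objective, including its constant term. Its minima over $P$ and $P\cap\mathbb V$ are $\mathrm{LP}(M)$ and $\mathrm{OPT}(M)$, where $\min\emptyset=+\infty$. Further marks say what a prediction is about, such as a variable or the slack of a constraint. Instance-level tasks have $J=1$. A *predictor* is any function on instances with a given number of marks.

Let $C(M)$ be the space of directions of $\operatorname{aff}P$ whose integer coordinates vanish.

**Definition 3.1 (Isomorphic relaxations).** A *morphism* from $M$ to $M'$ is a rational affine map $\varphi:\operatorname{aff}P\to\operatorname{aff}P'$ such that

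- $\varphi(P)\subseteq P'$,
- its linear part maps $C(M)$ into $C(M')$, and
- $\ell'_j\circ\varphi=\ell_j$ for all $j$.

The instances have *isomorphic relaxations* if some morphism has an inverse that is also a morphism.

A morphism need not send integer points to integer points.

### 3.2 Reformulations

**Definition 3.2 (Moves).** We consider four moves, all with rational parameters.

- **(S) Substitution.** Put $x=Ty+v$ in all rows and marks. Here $v\in\mathbb V$, and $T$ is invertible and block upper triangular with unimodular integer block.
- **(R) Re-description.** Permute and positively rescale the rows, and append nonnegative combinations of rows with weakly relaxed right-hand sides.
- **(F) Fixed variable.** Add a variable $z$ of either type whose only rows are $\pm z\le0$, with arbitrary coefficients in the marks.
- **(D) Digit expansion.** For an integer $q\ge2$, replace an integer variable everywhere by $qz+r$, with new integer variables $z,r$. Add the rows $0\le r\le q-1$.

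We write $M\sim K$, and call $K$ a *reformulation* of $M$, if a sequence of moves and inverse moves joins them. An *invariant* is a predictor that is constant on each class of $\sim$.

Moves (S) and (R) are those of Bouaneni et al. (2026). Each of the four moves induces a bijection of feasible points that preserves the marks.

### 3.3 Bipartite graph encoding

The graph of $M$ has a node for each variable and each row. A variable is labelled by its type and its coefficients in the marks. Row $p$ is labelled by $b_p$, and the pair $(p,i)$ by $A_{p,i}$. The constant terms of the marks form a global label.

In the *bijective game* with $\kappa$ pairs of pebbles on two labelled graphs, each round has three steps. Spoiler lifts a pair of pebbles, Duplicator names a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator loses if the sizes or global labels differ, or if the pebbled correspondence ever fails to preserve labels and equality. We write $M\equiv_\kappa M'$ if Duplicator can play forever. Two tuples have the same *$\kappa$-type* if Duplicator can play forever starting from them.

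This relation is indistinguishability by the $(\kappa-1)$-dimensional Weisfeiler–Leman algorithm (Cai et al., 1992; Hella, 1996). For $\kappa=2$, that algorithm is colour refinement.

**Definition 3.3 (Order).** A predictor has *order $\kappa$* if it is constant on each class of $\equiv_\kappa$. It has *sublinear order* if this holds on instances with $N$ nodes for some $\kappa(N)=o(N)$.

Deterministic message passing, with or without global attention, has order 2. The usual higher-order networks have fixed finite order (Morris et al., 2019; Maron et al., 2019; Geerts and Reutter, 2022). We assume neither continuity nor computability.

## 4 Results

Proofs are in Appendix A.

### 4.1 Reformulations hide the lattice

**Theorem 4.1 (Indistinguishable reformulations).** *Let $M$ and $M'$ have isomorphic relaxations. There is a constant $c=c(M,M')$ such that, for every $\kappa\ge2$, there are instances $K,K'$ with at most $c\kappa$ nodes and*

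$$M\sim K\equiv_\kappa K'\sim M'.$$

The dependence on $\kappa$ is optimal when $\mathrm{OPT}(M)\neq\mathrm{OPT}(M')$, because $\kappa$ pebbles decide isomorphism on graphs with at most $\kappa$ nodes.

**Corollary 4.2 (Invariants ignore integrality).** *Let $f$ have sublinear order.*

1. *If $f$ takes values in a metric space and $d(f(M),f(K))\le\varepsilon$ whenever $M\sim K$, then $d(f(M),f(M'))\le2\varepsilon$ whenever $M,M'$ have isomorphic relaxations.*
2. *If $f$ is invariant, every instance has the same $f$-value as some instance with zero integrality gap, and as some infeasible instance.*
3. *If $f$ is invariant and $f\le\mathrm{OPT}$ everywhere, then $f\le\mathrm{LP}$ everywhere.*

The corollary also covers solution prediction. Suppose that $\hat x(M)\in P(M)$ commutes with the four moves, and that each of its coordinates depends only on the $\kappa$-type of that variable. With a second mark, $\ell_2(\hat x(M))$ is an invariant of order $\kappa$. Hence $\hat x$ commutes with every isomorphism of relaxations, and cannot solve both programs in (1).

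### 4.2 Invariants of order at least 3

For each facet $p$ of $P$, let $s_p$ be the affine function on $\operatorname{aff}P$ that vanishes on $p$ and has maximum $1$ on $P$. The map $s=(s_p)_p$ is injective, and

$$s(P)=(o+W)\cap\{s\ge0\},$$

where $W$ is the direction space of $s(P)$ and $o\perp W$. Let $\Pi$ and $\Pi^C$ be the orthogonal projections onto $W$ and onto the image of $C(M)$. On $P$, write $\ell_j=d_j+g_j^\top s$ with $g_j\in W$.

The graph $\Gamma^+(M)$ has the facets as nodes. Its node labels are $(o_p,g_{1,p},\dots,g_{J,p})$, its pair labels are $(\Pi_{pr},\Pi^C_{pr})$, including $p=r$, and its global label is $(d_j)_j$.

Call a pair $\{p,r\}$ *idle* if

$$\Pi_{pp}=\Pi_{rr}=-\Pi_{pr}=\tfrac12,\qquad \Pi^C_{pp}=0,\qquad g_{j,p}=0\ \text{ for all }j.$$

Such a pair bounds a factor $[0,1]$ of $P$ that involves neither the marks nor the continuous directions. The *facet graph* $\Gamma(M)$ is $\Gamma^+(M)$ with all idle pairs deleted. It is computable in polynomial time by linear programming and linear algebra.

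**Theorem 4.3 (Completeness).** *Let $\kappa\ge3$. A predictor $f$ is an invariant of order $\kappa$ if and only if $f(M)=\hat f(\Gamma(M))$ for a function $\hat f$ on facet graphs that is constant on each class of $\equiv_\kappa$.*

No order is lost in either direction. Any network of order $\kappa$ run on $\Gamma(M)$ is exactly invariant, and no invariant of that order has access to more information. In particular, two instances agree on all invariants of finite order exactly when their facet graphs are isomorphic.

### 4.3 Invariants of order 2

Call a morphism $h$ from $M$ to itself *lazy* if, for every $x\in P$, each facet that contains $h(x)$ also contains $x$. Let $\chi(M)=1$ if some facet contains all minimizers and all maximizers of $\ell_1$ on $P$, and let $\chi(M)=0$ otherwise.

**Theorem 4.4 (Message passing).** *All invariants of order 2 agree on $M$ and $M'$ if and only if there are morphisms $\varphi:M\to M'$ and $\psi:M'\to M$ with $\psi\varphi$ and $\varphi\psi$ lazy. For pure integer instances with $J=1$, this holds if and only if they have the same triple*

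$$\Big(\min_P\ell_1,\ \max_P\ell_1,\ \chi\Big).$$

### 4.4 The role of the assumptions

Call $M$ *generic* if the labels $g_{1,p}$ of $\Gamma^+(M)$ are pairwise distinct. For each polytope, this holds for all objectives outside finitely many hyperplanes.

**Proposition 4.5 (Sharpness).**

1. *Some predictor of order 3 is unchanged by (S), (R) and (F), and equals $\mathrm{OPT}$ on all generic instances.*
2. *The rounded LP bound*
$$\min\{\ell_1(x):x\in\mathbb V\cap\operatorname{aff}P,\ \ell_1(x)\ge\mathrm{LP}(M)\}$$
*is invariant under all four moves, is computable in polynomial time, and separates the programs in (1).*

## 5 Conclusion

Once fixed variables and digit expansions count as reformulations, an invariant network of sublinear order is a function of the relaxation. Raising the order can reveal more of the relaxation's geometry, but never the position of the lattice.

Three limits of this statement matter in practice. First, invariance is required on all instances, and a predictor can still be accurate on a narrow family whose relaxations determine their lattices. Second, the constant in Theorem 4.1 can be exponential in the bit size of the isomorphism. Third, networks with node identifiers, random features or lattice computations in preprocessing need not have sublinear order. Our results show that a predictor that is both invariant and sensitive to integrality must leave the sublinear levels of the hierarchy in some such way.

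## A Omitted proofs

### A.1 Preliminaries

**Lemma A.1 (Derived moves).** *Each of the following produces a reformulation.*

1. *Replacing the rows by any system with the same polytope, and the marks by functions that agree with them on it.*
2. *Putting $x_{\mathrm I}=\theta(y)$, with $y$ integer, when $P$ satisfies a rational system of equations in the integer variables $x_{\mathrm I}$ and $\theta$ is an affine bijection from $\mathbb Z^j$ onto the integer solutions of that system.*
3. *Adding an integer variable $t$ with rows $0\le\lambda-qt\le q-1$, where $q\ge2$ and $\lambda$ is an affine function of $x_{\mathrm I}$ with integer coefficients.*

*Proof.* (1) By Farkas' lemma, the union of the two systems is a re-description of each. Now let $e$ be an affine function vanishing on $P$. Add a fixed continuous variable $z$ with coefficient $1$ in $\ell_j$ and $0$ in the other marks, and substitute $z+e(x)$ for $z$. The polytope is still $P\times\{0\}$, so we can restore the earlier rows and delete $z$. The mark has become $\ell_j+e$.

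(2) The integer solutions of the homogeneous system form a direct summand of $\mathbb Z^k$ and span its real solution space. Hence $x_{\mathrm I}=\theta(y)+Uz$ is a substitution for a suitable integer matrix $U$, and afterwards the polytope lies in $\{z=0\}$. By (1), we may assume that $z$ occurs only in the rows $\pm z\le0$. Delete it.

(3) By (2), we may add an integer variable $w$ with the equation $w=\lambda$. Expand $w=qt+r$, and use (2) again to eliminate $r=\lambda-qt$. ∎

For a set $I$ of rows of an integer matrix $H$, let $\partial I$ be the set of columns having exactly one nonzero entry in those rows, that entry being $\pm1$. Write $\mathbb Z_q=\mathbb Z/q\mathbb Z$.

**Lemma A.2 (Rigid expanding systems).** *For each $q\ge2$ there are $\Delta\ge2$ and $\alpha>0$ with the following property. For every $\nu\ge1/\alpha$ there are $H\in\mathbb Z^{\Delta\nu\times\nu}$, with at most seven nonzero entries per row, and $\beta\in\mathbb Z_q^{\Delta\nu}$ such that:*

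1. *over $\mathbb Z_q$, the equation $H\rho+t\beta=0$ implies $\rho=0$ and $t=0$;*
2. *$|\partial I|\ge|I|$ whenever $|I|\le\alpha\nu$.*

*Proof.* For each $i\in[\nu]$, take $\Delta$ rows of the form

$$e_i+(e_{a_1}+e_{a_2}+e_{a_3})-(e_{a_4}+e_{a_5}+e_{a_6}),$$

with all indices $a_j$ drawn independently and uniformly.

*Kernel.* Fix $\rho\in\mathbb Z_q^\nu$ with support of size $h\ge1$, and a row belonging to an index $i$ in that support. The row annihilates $\rho$ with probability at most $6h/\nu$, since some draw must hit the support. The probability is also at most $\frac12$. Indeed, for independent identically distributed $X,X'$, Cauchy–Schwarz gives $\Pr[X-X'=-\rho_i]\le\Pr[X-X'=0]$, and these events are disjoint. So $H$ has a nonzero kernel over $\mathbb Z_q$ with probability at most

$$\sum_{h\ge1}\Big(\frac{3\nu q}{h}\cdot\frac{6h}{\nu}\cdot2^{1-\Delta}\Big)^h\le\frac13,$$

provided $2^{\Delta-1}\ge72q$.

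*Expansion.* Fix $h$ rows and reveal their $6h$ draws in turn. Call a draw a repeat if it equals an earlier draw or the fixed index of one of these rows. Each draw is a repeat with conditional probability at most $7h/\nu$. With $\alpha=1/(40000\Delta)$, the probability that some set of $h\le\alpha\nu$ rows has at least $2h$ repeats is at most

$$\sum_{1\le h\le\alpha\nu}\Big(\frac{3\Delta\nu}{h}\cdot2^6\cdot\frac{49h^2}{\nu^2}\Big)^h\le\frac13.$$

Each repeat spoils itself and at most one non-repeated draw. With fewer than $2h$ repeats, at least $2h$ drawn indices therefore occur exactly once. Fix $H$ that is injective over $\mathbb Z_q$ and satisfies (2).

*Choice of $\beta$.* Since $\Delta\ge2$, the Chinese remainder theorem gives a vector $\beta$ outside the column space of $H$ modulo every prime dividing $q$. Suppose $H\rho+t\beta=0$ with $t\ne0$. After multiplying by an integer, we may assume $t=q/p$ for a prime $p\mid q$. Injectivity gives $p\rho=0$, so $\rho=(q/p)\rho'$. Then $H\rho'+\beta\equiv0\pmod p$, a contradiction. Thus $t=0$, and then $\rho=0$. ∎

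**Lemma A.3 (Local solutions).** *For these $H,\beta$, there is a family of "good" maps $\tau:X\to\mathbb Z_q$, with $X\subseteq[\nu]$ and $|X|\le\alpha\nu/2$, such that:*

- *the empty map is good, and restrictions of good maps are good;*
- *a good map has a good extension to every larger domain of size at most $\alpha\nu/2$;*
- *a good map satisfies $H_v\tau=\beta_v$ for every row $v$ supported in its domain.*

*Proof.* Given $X$, consider the sets $I$ with $|I|\le\alpha\nu$ and $\partial I\subseteq X$. Each has size at most $|X|$. Since $\partial(I\cup I')\subseteq\partial I\cup\partial I'$, they are closed under unions. Let $\operatorname{cl}X$ be the largest one. It is monotone in $X$, is empty for $X=\emptyset$, and contains every row supported in $X$.

Call $\tau$ good if it extends to a solution of the equations $H_v\tau=\beta_v$ for $v\in\operatorname{cl}X$. Only the extension property remains to be checked.

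We show by induction that a good $\tau$ extends to a solution of every $I\supseteq\operatorname{cl}X$ with $|I|\le\alpha\nu$. If $I\ne\operatorname{cl}X$, choose $i\in\partial I\setminus X$, and let $v\in I$ be the row containing it. Then $v\notin\operatorname{cl}X$, since otherwise $i\in\partial\operatorname{cl}X\subseteq X$. Solve $I\setminus\{v\}$, and adjust coordinate $i$ to satisfy $v$. Taking $I=\operatorname{cl}Y$ gives a good extension to $Y\supseteq X$. ∎

**Lemma A.4 (Averaging; Grohe et al., 2014).** *Colour the nodes of $M$ and $M'$ so that each colour occurs equally often in both. Suppose that nodes of one colour, in either instance, have the same label and the same sum of matrix entries towards each colour. Given a vector $x$ for $M$, let $\bar x$ give each variable of $M'$ the mean of $x$ over its colour. Then the slack of a row of $M'$ at $\bar x$ is the mean slack at $x$ of the rows of that colour in $M$.*

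*Proof.* For a row colour $R$ and a variable colour $S$, let $a_{RS}$ be the sum of the entries in the block $R\times S$. Both quantities equal $b_R-\sum_S a_{RS}\bar x_S/|R|$. ∎

### A.2 Proof of Theorem 4.1

**The switch.** Let $u$ be an integer variable of an instance $M_0$. Fix $\gamma\in\mathbb Z$ and $q\ge2$, and put $\lambda=u-\gamma$. Take $H,\beta$ from Lemma A.2 with $\nu=\lceil14\kappa/\alpha\rceil$.

The switch has two states: *off*, with $\eta=0$, and *on*, with $\eta=\beta$. It adds integer variables $r_{i,a}$, for $i\in[\nu]$ and $a\in\mathbb Z_q$, with bounds $0\le r_{i,a}\le q-1$. It also adds the equations

$$r_{i,a+1}-r_{i,a}-\lambda=q\,w_{i,a}\qquad(i\in[\nu],\ a\in\mathbb Z_q),\tag{2}$$

$$\sum_{i\in\operatorname{supp}H_v}H_{v,i}\,r_{i,a_i}=q\,w_{v,\mathbf a}\qquad\big(v\text{ a row},\ \mathbf a\in\mathbb Z_q^{\operatorname{supp}H_v},\ H_v\mathbf a=\eta_v\big).\tag{3}$$

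Each equation has its own integer variable $w$ and is written as two rows. The new variables have coefficient zero in all marks.

The $w$ variables are determined by the others, so the relaxation remains a nonempty polytope. The switch has $O_q(\kappa)$ nodes. Every row of $H$ has an entry $\pm1$ by Lemma A.2(2), so every $v$ contributes equations to (3).

**Both states are reformulations.** We claim that attaching an off switch gives a reformulation of $M_0$, and attaching an on switch gives a reformulation of $M_0[u:=\gamma+qx]$, with $x$ integer.

Ignore the bounds and consider the integer solutions of (2) and (3). Equation (2) says that $r_{i,a}\equiv\rho_i+a\lambda\pmod q$ for some $\rho$. Equation (3) then says that $H\rho+\lambda\eta\equiv0$. Apply Lemma A.2(1).

- In the off state, the condition is $\rho\equiv0$. The integer solutions are parametrized bijectively by the old integer variables and new integers $t_{i,a}$, through $r_{i,a}=a\lambda-qt_{i,a}$ with $a\in\{0,\dots,q-1\}$.
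- In the on state, the condition is $\rho\equiv0$ and $\lambda\equiv0$. The parametrization is $u=\gamma+qx$ and $r_{i,a}=-qt_{i,a}$.

In both cases the $w$ variables are affine functions of the parameters. Apply Lemma A.1(2). The equations become trivial rows, which can be removed. Each $t_{i,a}$ then occurs only in $0\le a\lambda-qt_{i,a}\le q-1$, or only in $0\le-qt_{i,a}\le q-1$. Lemma A.1(3) removes these variables and proves the claim.

**The states are indistinguishable.** Partition the nodes of the switch into blocks.

- Block $i$ contains the variables $r_{i,a}$ and $w_{i,a}$, the bounds on $r_{i,a}$, and the rows (2) for this $i$. Its *scope* is $\{i\}$.
- Block $v$ contains the variables $w_{v,\mathbf a}$ and the rows (3) for this $v$. Its scope is $\operatorname{supp}H_v$.

A good map $\tau$ defined on the scope of a block gives a bijection from its off version to its on version. It keeps the role of each node and shifts its index by

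$$(i,a)\mapsto(i,a+\tau_i),\qquad(v,\mathbf a)\mapsto(v,\mathbf a+\tau|_{\operatorname{supp}H_v}).$$

The second shift is well defined because $H_v\tau=\beta_v$. By (2) and (3), shifts by the same $\tau$ preserve all labels and matrix entries, including those involving nodes of $M_0$.

Duplicator maintains a good map on the union $X$ of the scopes of the pebbled nodes, such that paired pebbles differ by its shift. When a pebble is lifted, Duplicator restricts the map. For each block separately, Duplicator then chooses a good extension to $X$ together with that block's scope, and shifts the block by it. These domains have size at most $7\kappa\le\alpha\nu/2$, so the extensions exist. Nodes of $M_0$ are mapped to themselves.

This defines a bijection. Wherever Spoiler plays, Duplicator keeps the extension chosen for that block, so the game continues forever. With several switches attached to $M_0$, Duplicator plays independently on each, using inverse shifts for those that go from on to off.

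**A common finer lattice.** Let $\varphi$ be an isomorphism between the relaxations of $M$ and $M'$. Using (F), assume that both instances are over the same $\mathbb V$.

The linear part of $\varphi$ maps $C(M)$ onto $C(M')$. Extend it first on a complement of $C(M)$ in $\mathbb R^{n-k}\times\{0\}$, and then to the whole space. This gives a rational affine bijection of $\mathbb R^n$ whose linear part preserves $\mathbb R^{n-k}\times\{0\}$. By Lemma A.1(1), we may take the rows and marks of $M'$ to be those of $M$ transported by this bijection.

By the Smith normal form, substitutions in $M$ and $M'$ make its integer block diagonal and positive. A further substitution in $M'$ makes it the identity on the continuous coordinates. On each integer coordinate it is now given by

$$q_ix_i+\gamma_i=q_i'x_i',$$

with integers $q_i,q_i'\ge2$ and $\gamma_i$. Call this common value $u_i$. Let $M_0$ be the instance written in the coordinates $u_i$, which we declare integer. Then

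$$M=M_0[u_i:=\gamma_i+q_ix_i],\qquad M'=M_0[u_i:=q_i'x_i'].$$

Attach two switches to each $u_i$, with parameters $(\gamma_i,q_i)$ and $(0,q_i')$. In $K$, turn the first on and the second off. In $K'$, do the opposite.

Removing the off switches and then the on switches gives $K\sim M$ and $K'\sim M'$. Duplicator's strategy gives $K\equiv_\kappa K'$. The instance $M_0$ and the moduli do not depend on $\kappa$, so both instances have $O(\kappa)$ nodes. ∎

**Proof of Corollary 4.2.** For large $\kappa$, the order of $f$ on instances with at most $c\kappa$ nodes is at most $\kappa$. Hence $f(K)=f(K')$, and the triangle inequality gives (1).

Translate an optimal vertex of $P$ to the origin, transporting the marks. The resulting instance has an isomorphic relaxation, and both its optimal value and its LP value equal $\mathrm{LP}(M)$. Alternatively, add an integer variable constrained to equal $\frac12$. The resulting instance is infeasible and also has an isomorphic relaxation. Statements (2) and (3) follow. ∎

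### A.3 Proof of Theorem 4.3

Let $\{p,r\}$ be idle. Since $\Pi_{pp}=\sum_{p'}\Pi_{pp'}^2$, rows $p$ and $r$ of $\Pi$ vanish outside these two columns. Thus $W$ splits off the line $\mathbb R(e_p-e_r)$, and the normalization gives $s_p+s_r=1$. The vectors $g_j$ and the image of $C(M)$ vanish on both coordinates. So an idle pair does split off a factor $[0,1]$ as described. Conversely, adjoining such a factor adds one idle pair and changes no other label.

**Lemma A.5 (The facet graph costs no order).** *If $\kappa\ge3$ and $M\equiv_\kappa M'$, then $\Gamma^+(M)\equiv_\kappa\Gamma^+(M')$ and $\Gamma(M)\equiv_\kappa\Gamma(M')$.*

*Proof.* Call a scalar, vector or matrix indexed by nodes *determined* if each entry depends only on the 3-type of its indices. Duplicator's bijection for a third pebble shows that determined quantities are closed under sums over a node, and hence under matrix products and traces. They are also closed under transposition and entrywise functions. They are closed under pseudoinversion, because $X^+=h(X^\top X)X^\top$ for a polynomial $h$ that depends only on the traces of the powers of $X^\top X$.

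*The affine hull.* Let $\mu_p$ be the maximum slack of row $p$ on $P$. If rows $p,p'$ of two instances have the same type, colour their nodes by the types of the pairs $(p,\cdot)$ and $(p',\cdot)$. This colouring satisfies Lemma A.4, and $p,p'$ are singleton classes. Averaging in both directions gives $\mu_p=\mu_{p'}$, so $\mu$ is determined.

The rows with $\mu_p=0$ give a system $Ex=e$ defining $\operatorname{aff}P$. The point $x_0=E^+e$ and the projection $Q=I-E^+E$ are therefore determined. So is the projection onto $C(M)$, namely $Q_C=I-Y^+Y$, where $Y$ is $E^\top E$ plus the diagonal indicator of the integer variables.

*The facets.* If $\mu_p>0$, the normalized slack of row $p$ on $\operatorname{aff}P$ is $s_p^0+B_p(x-x_0)$, where

$$s_p^0=(b_p-A_px_0)/\mu_p,\qquad B_p=-A_pQ/\mu_p.$$

Set these to zero for the other rows. Call two rows with positive $\mu$ *twins* if their normalized slacks coincide. This relation is determined.

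A row $p$ with $\mu_p>0$ defines a facet if and only if some point of $P$ makes $p$ tight and gives positive slack to every non-twin row with positive $\mu$. For necessity, take a relative interior point of the facet. For sufficiency, such a point lies on some facet, whose defining row must be a twin of $p$. The averaging above preserves this condition, so it is determined.

*The labels.* Give a facet-defining row the weight $\omega_p$ equal to the reciprocal of the size of its twin class. Give all other nodes weight zero. With $\Omega=\operatorname{diag}\omega$ and $G=B^\top\Omega B$, the labels at representative rows are

$$\Pi=BG^+B^\top,\quad o=s^0-\Pi\Omega s^0,\quad g_j=BG^+\nabla\ell_j,\quad d_j=\ell_j(x_0)-g_j^\top\Omega s^0.\tag{4}$$

The formula for $\Pi^C$ uses $BQ_C$ in place of $B$, also inside $G$. All labels are thus determined, and so is membership in an idle pair.

*The game.* Call tuples of facets $h$-equivalent if Duplicator can survive $h$ rounds from them. We show by induction on $h$ that tuples represented by rows of the same $\kappa$-type are $h$-equivalent. The case $h=0$ has just been proved.

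After a pebble is lifted, let $\mathbf u,\mathbf u'$ be the remaining representatives. Duplicator's bijection on the instances matches each row $r$ with a row $r'$ such that $(\mathbf u,r)$ and $(\mathbf u',r')$ have the same $\kappa$-type. It therefore preserves $\omega$ and, by induction, the $h$-equivalence class of the extended tuple of facets. Summing $\omega$ counts facets, so each class contains equally many extensions on the two sides. A class-preserving bijection of facets lets Duplicator survive $h+1$ rounds.

The graphs are finite, so surviving every finite number of rounds implies a winning strategy. For $\Gamma$, repeat this argument with weight zero on the idle facets. ∎

**Sufficiency.** The graph $\Gamma^+$ depends only on the isomorphism class of the relaxation, which (S), (R) and (F) preserve. After (D), the coordinates $x$ and $r/(q-1)$ identify the relaxation with $P\times[0,1]$, and the new pair of facets is idle. Hence $\Gamma$ is invariant up to isomorphism. By Lemma A.5, $\hat f\circ\Gamma$ is an invariant of order $\kappa$.

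**Necessity.** From the labels of $\Gamma(M)$, build an instance $M^\circ$. It has an integer variable $y_p$ and a continuous variable $z_p$ for each node $p$. Its rows and marks are

$$y=(\Pi-\Pi^C)y,\qquad z=\Pi^Cz,\qquad o+y+z\ge0,\qquad \ell_j=d_j+g_j^\top(y+z).$$

The map $(y,z)\mapsto o+y+z$ identifies its relaxation with that of $M$ without the idle factors. For each idle pair, add an integer variable $t$ with $0\le-2t\le1$. The result is a reformulation of $M^\circ$ by Lemma A.1(3), and its relaxation is isomorphic to that of $M$. By Theorem 4.1, every invariant $f$ of order $\kappa$ satisfies

$$f(M)=f(M^\circ).$$

Each node of $M^\circ$ is a facet together with one of seven roles: two variables and five rows. All labels and matrix entries depend only on the roles and on the labels and equality of the underlying facets. A winning strategy for $\Gamma(M)\equiv_\kappa\Gamma(M')$ therefore gives one for $M^\circ\equiv_\kappa M'^\circ$. Thus $\hat f(\Gamma(M))=f(M^\circ)$ is the required function. ∎

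### A.4 Proof of Theorem 4.4

By checking vertices, a morphism $h$ is lazy if and only if $s(hx)\ge\varepsilon s(x)$ on $P$ for some $\varepsilon\in(0,1)$. Equivalently,

$$h(x)\in\varepsilon x+(1-\varepsilon)P\qquad\text{for all }x\in P.\tag{5}$$

In that case $a(hx)\ge\varepsilon a(x)$ for every affine function $a\ge0$ on $P$. Write $M\approx M'$ if morphisms as in the theorem exist.

**Necessity.** The relation $\approx$ is transitive. Indeed, if $\varphi',\psi'$ witness $M'\approx M''$, then for small $\varepsilon$,

$$s(\psi\psi'\varphi'\varphi x)\ge\varepsilon s(\psi\varphi x)\ge\varepsilon^2s(x),$$

and the other composite is treated in the same way.

Isomorphic relaxations are related by $\approx$. So are the two sides of (D), through the projection $P\times[0,1]\to P$ and the map $x\mapsto(x,\frac12)$.

If $M\equiv_2M'$, apply Lemma A.4 to the colouring by 2-types. The averaging maps in the two directions are morphisms. Their composites replace each slack by its class mean, so they are lazy. Thus the $\approx$-class of an instance is itself an invariant of order 2.

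**Sufficiency.** Let $f$ be an invariant of order 2. By Theorem 4.1 it depends only on the isomorphism class of the relaxation, so we may write $f(R)$ for a relaxation $R$.

*Lazy retractions preserve $f$.* Let $\pi$ be a lazy morphism of $R$ with $\pi^2=\pi$. Its linear part preserves the space of continuous directions, so that space splits along its image and kernel. Choose rational coordinates $(\xi,\zeta)$ on $\operatorname{aff}R$ in which $\pi(\xi,\zeta)=(\xi,0)$ and the continuous directions form a coordinate subspace. Declare the other coordinates integer. The marks depend only on $\xi$. By (5), for a large integer $D\ge2$,

$$(\xi,\zeta)\in R\ \Longrightarrow\ \big(\xi,-\zeta/(D-1)\big)\in R.\tag{6}$$

For a permutation $\sigma$ of $[2D]$ without fixed points, consider the instance with rows

$$(\xi,\zeta_j)\in R,\qquad \zeta_j\le\zeta_{\sigma(j)}\qquad(j\in[2D]),\qquad\sum_j\zeta_j=0.$$

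Forgetting $j$ gives a stable colouring whose class sizes and labelled neighbour counts do not depend on $\sigma$. So all these instances are $\equiv_2$-equivalent.

If $\sigma$ is a single cycle, all $\zeta_j$ vanish and the relaxation is isomorphic to $\pi(R)$. If $\sigma$ has cycles of lengths $2$ and $2D-2$, the common values on them are $\zeta$ and $-\zeta/(D-1)$. By (6), the relaxation is then isomorphic to $R$. Hence $f(R)=f(\pi(R))$.

*A common extension.* Suppose $M\approx M'$. Choose a rational $\varepsilon\in(0,\frac12)$ such that both composites satisfy (5) with $2\varepsilon$. Define

$$R=\big\{(x,y)\in P\times P':\ \ell_j(x)=\ell_j'(y)\ \forall j,\quad s(\psi y)\ge\varepsilon s(x),\quad s'(\varphi x)\ge\varepsilon s'(y)\big\},$$

with the inherited variable types and marks. It contains the graphs of $\varphi$ and $\psi$. Therefore $\pi(x,y)=(x,\varphi x)$ is an idempotent morphism whose image is isomorphic to $P$.

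To prove that $\pi$ is lazy, we check that every defining inequality tight at $(x,\varphi x)$ is tight at $(x,y)\in R$.

- This is immediate for $s_p(x)\ge0$.
- Tightness of either inequality involving $s'_p$ gives $s'_p(\varphi x)=0$, and hence $s'_p(y)=0$.
- In the remaining case, $s_p(\psi\varphi x)=\varepsilon s_p(x)$. By the choice of $\varepsilon$, both sides vanish. Since $\varphi x\in\varepsilon y+(1-\varepsilon)P'$, we also get $s_p(\psi y)=0$.

Thus $f(R)=f(M)$. By symmetry, $f(R)=f(M')$.

**Pure integer instances.** Let $J=1$ and write $\ell$ for the objective.

Morphisms in both directions force the same range $[l,u]$ of $\ell$, and send minimizers to minimizers and maximizers to maximizers. Suppose $\chi(M)=1$, witnessed by a facet $p$, while $\chi(M')=0$. The function $s_p\circ\psi$ is nonnegative on $P'$ and vanishes on both extreme faces, so it vanishes on all of $P'$. Then $\psi\varphi$ is not lazy. Hence $\approx$ preserves the triple.

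Conversely, suppose the triples agree. If $l=u$, use constant maps to rational relative interior points.

If $l<u$, join rational relative interior points of the two extreme faces of $P$ by a segment. Parametrize it as $z(a)$, with $\ell(z(a))=a$. Call a facet *special* if it contains this segment. Special facets exist exactly when $\chi=1$. Let $t$ be the sum of their functions $s_p$. Pick a rational relative interior point $x^*$ of $P$ and put $v=x^*-z(\ell(x^*))$. Define $z',t',v'$ likewise for $P'$, and set

$$\varphi(x)=z'(\ell(x))+\delta\,t(x)\,v',\qquad\psi(y)=z(\ell'(y))+\delta\,t'(y)\,v,$$

for a small rational $\delta>0$. These maps preserve the objective.

At $\varphi(x)$, the slack of a special facet is a positive multiple of $t(x)$. The slack of any other facet at $z'(\ell(x))$ is at least a positive multiple of $\min(\ell(x)-l,\,u-\ell(x))$. The function $t$ is at most a constant times this minimum, since it vanishes on both extreme faces. For small $\delta$, such a facet thus keeps at least half of that slack at $\varphi(x)$. The same holds for $\psi$, so both maps are morphisms.

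If a special facet contains $\psi\varphi(x)$, then $t'(\varphi x)=0$. Since $P'$ also has a special facet, $t(x)=0$, and the facet contains $x$. If another facet contains $\psi\varphi(x)$, it contains $z(\ell(x))$. This point must be an endpoint of the segment, so the facet contains the whole corresponding extreme face, and hence $x$. Thus $\psi\varphi$ is lazy, and by symmetry so is $\varphi\psi$. ∎

### A.5 Proof of Proposition 4.5

In (4), distinct facets have distinct vectors $B_p$, and $G^+$ is invertible on the direction space of $P$. Each condition $g_{1,p}=g_{1,r}$ for distinct facets therefore defines a hyperplane of objectives. This justifies the claim about genericity.

(1) Let $f=\mathrm{OPT}$ on generic instances and $f=\mathrm{LP}$ otherwise. Moves (S), (R) and (F) preserve $f$.

Suppose $M\equiv_3M'$. By Lemma A.5, both instances are generic or neither is. By Lemma A.4, their LP values agree. If they are generic, the labels $g_{1,p}$ match their facets uniquely, and this matching is an isomorphism of the graphs $\Gamma^+$. So $s(P)=s'(P')$, with the same objective in these coordinates.

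Formula (4), applied to the function $x\mapsto x_i$, expresses each variable as an affine function of $s$. Since facets are identified by their labels, this function depends only on the 3-type of $i$. The integer variables of $M$ and $M'$ thus define the same set of functions of $s$. The feasible sets coincide in these coordinates, and $\mathrm{OPT}(M)=\mathrm{OPT}(M')$.

(2) Each move preserves both $\mathrm{LP}(M)$ and the set $\ell_1(\mathbb V\cap\operatorname{aff}P)$. This set is empty, a point, a two-sided arithmetic progression, or $\mathbb R$. It is found in polynomial time by computing $\operatorname{aff}P$, eliminating the continuous variables, and taking a Hermite normal form. On the programs in (1), the rounded bound equals $1$ and $\frac12$ respectively. ∎
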